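# How Spanning Trees Limit Rank Collapse: Tied Cross-Entropy Embeddings on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tied embeddings of a cycle collapse to two dimensions. On which other graphs is such a collapse guaranteed? We study the unregularized tied softmax model, trained on the unsmoothed random-walk matrix of a connected weighted graph $G$ with at least three nodes, and we measure the rank of the optimal embeddings after centering. Let $\mathrm{ml}(G)$ be the largest number of leaves in a spanning tree of $G$. We prove that the rank is at most $\mathrm{ml}(G)$ for all positive edge weights, and at least $\mathrm{ml}(G)-1$ on a nonempty open set of weights. This determines the worst-case rank of every such graph to within one. In particular, the rank stays bounded over all weights exactly when the maximum degree and the number of nodes of degree other than two stay bounded. On cycles no symmetry is needed: every sufficiently long cycle whose edge transition probabilities are bounded below is embedded as a convex polygon in the correct order. High rank also occurs without weights: some trees of maximum degree three have rank linear in their size.

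## 1 Introduction

Word and node embeddings are usually explained through the spectrum of a co-occurrence matrix (Levy & Goldberg, 2014; Jaffe et al., 2020). When the data have a translation symmetry, this view predicts Fourier geometries (Karkada et al., 2026; Du et al., 2026). Noroozizadeh et al. (2025) observed that a tied *node2vec* model (Grover & Leskovec, 2016), trained only on the edges of a graph, learns low-rank embeddings that reflect global structure, even with no bottleneck or regularizer.

Behnia & Thrampoulidis (2026) proved this for the unweighted cycle on $n\ge5$ nodes. There the optimal tied cross-entropy (CE) embedding is a regular polygon, so it has rank two. Their proof diagonalizes the problem in the Fourier basis, and they leave data without circulant structure open. It is therefore unclear whether the collapse comes from the symmetry of the cycle, from its sparsity, or from something else.

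We show that the collapse is controlled by the *max-leaf number* $\mathrm{ml}(G)$, which equals two for cycles and paths. For the same loss with unsmoothed targets, and for centered embeddings, we prove the following.

1. On every connected graph with at least three nodes, the largest optimal rank over all positive edge weights is $\mathrm{ml}(G)-1$ or $\mathrm{ml}(G)$ (Thm. 5.1). Sparsity alone does not force collapse: a graph with no node of degree two admits weights with rank at least $(n+2)/4$.
2. Every weighted cycle has rank at most two. Rank two always means a convex polygon in cyclic order, and it occurs on all long cycles with edge transition probabilities bounded below (Thm. 4.1).
3. The unweighted path-star graph with $k$ equal arms of length at least two has rank exactly $k-1$. Its arms are straight and point to the vertices of a regular simplex. Some unweighted trees of maximum degree three have rank above $n/6$ (Thm. 5.4).

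Our proofs read the optimality conditions as a stress matrix in the sense of Connelly (1982). He showed that convex polygons with cables on the boundary and struts inside have positive semidefinite (PSD) stresses. We argue in the opposite direction, from the stress to the shape. A related fact for cycles is that a closed curve can be made planar and convex without shortening any chord (Sallee, 1973). Our argument about supports of kernel vectors is in the style of van der Holst (1995).

The closest dimension bounds we know concern matrices that *vanish* on non-edges. They involve treewidth (Göring et al., 2008), the Colin de Verdière number $\nu$ (Oba & Tanigawa, 2022), or the zero forcing number (AIM Work Group, 2008), which is itself at most $\mathrm{ml}(G)$ (Amos et al., 2015). They do not apply here, because softmax makes the stress strictly positive on every non-edge. The answer is also different: all trees have treewidth one, yet their embeddings can have arbitrarily large rank.

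## 2 Setup

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes. A *weighting* is a symmetric matrix $\mathbf A$ that is positive on edges and zero elsewhere. The target is the random-walk matrix $\mathbf Y=\mathbf A\mathbf D^{-1}$, where $\mathbf D=\mathrm{diag}(\mathbf A\mathbf 1)$. Writing $\mathbb S$ for the column-wise softmax, the tied model solves

$$\inf_{\mathbf W\in\mathbb R^{n\times d}}\ \mathcal L_{\mathbf Y}(\mathbf W\mathbf W^\top),\qquad \mathcal L_{\mathbf Y}(\mathbf L):=-\sum_{i,j}\mathbf Y_{ij}\log\mathbb S(\mathbf L)_{ij}.\tag{1}$$

This is the tied objective of Behnia & Thrampoulidis (2026). We study the *centered* embeddings $\mathbf x_i=\mathbf w_i-\bar{\mathbf w}$, which are what PCA displays. We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues.

**Definition 2.1 (Max-leaf number).** $\mathrm{ml}(G)$ is the largest number of leaves in a spanning tree of $G$.

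A set $U\subseteq V$ is a *connected dominating set* if it induces a connected subgraph and every node outside $U$ has a neighbor in $U$. Take a spanning tree of such a set and attach each remaining node to a neighbor in $U$. This gives a spanning tree of $G$ in which every node of $V\setminus U$ is a leaf. Hence

$$|V\setminus U|\le \mathrm{ml}(G).\tag{2}$$

## 3 Preliminaries

Without symmetry, the mean $\bar{\mathbf w}$ acts as an output bias. Indeed, $\langle\mathbf w_i,\mathbf w_j\rangle$ equals $\langle\mathbf x_i,\mathbf x_j\rangle+b_i$ plus a function of $j$, where $b_i=\langle\bar{\mathbf w},\mathbf x_i\rangle$. Softmax ignores the function of $j$. We therefore consider the convex problem

$$\min_{(\mathbf K,\mathbf b)\in\mathcal K}\ \Phi_{\mathbf Y}(\mathbf K,\mathbf b):=\mathcal L_{\mathbf Y}(\mathbf K+\mathbf b\mathbf 1^\top),\qquad \mathcal K=\{\mathbf K\succeq0,\ \mathbf K\mathbf 1=0,\ \mathbf 1^\top\mathbf b=0\}.\tag{3}$$

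Gram-matrix formulations of this kind go back at least to Globerson et al. (2007).

**Lemma 3.1 (Convex formulation).** *Let $\mathbf Y$ be any irreducible column-stochastic matrix on at least two nodes.*

1. *Problem (3) has a unique minimizer $(\mathbf K^\star,\mathbf b^\star)$. Denote its value by $\Phi^\star_{\mathbf Y}$, and put $r(\mathbf Y)=\operatorname{rank}\mathbf K^\star$.*
2. *If column-stochastic matrices $\mathbf Y_t$ converge to $\mathbf Y$ and $\limsup_t\Phi_{\mathbf Y_t}(\mathbf K_t,\mathbf b_t)\le\Phi^\star_{\mathbf Y}$, then $(\mathbf K_t,\mathbf b_t)\to(\mathbf K^\star,\mathbf b^\star)$. In particular, the minimizer is continuous in $\mathbf Y$.*
3. *If $d\ge r(\mathbf Y)+1$, the infimum (1) equals $\Phi^\star_{\mathbf Y}$, and the centered Gram matrices of every minimizing sequence converge to $\mathbf K^\star$. If $d<r(\mathbf Y)$, the infimum is strictly larger.*

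By the *optimal embedding* we mean points $\mathbf x_i$ with Gram matrix $\mathbf K^\star$. Its *rank* is $r(\mathbf Y)$. Our main object is

$$\rho(G):=\max_{\text{weightings }\mathbf A}r(\mathbf A\mathbf D^{-1}).$$

Call a matrix $\boldsymbol\Lambda$ a *$G$-stress* if it is PSD, satisfies $\boldsymbol\Lambda\mathbf 1=0$, and has $\boldsymbol\Lambda_{ij}>0$ for all distinct non-adjacent $i,j$. Points $\mathbf x_i$ are *in equilibrium* if $\sum_j\boldsymbol\Lambda_{ij}\mathbf x_j=0$ for all $i$.

**Lemma 3.2 (Optimality).** *Let $\mathbf Y$ come from a weighting of $G$, and let $\mathbf S=\mathbb S(\mathbf K^\star+\mathbf b^\star\mathbf 1^\top)$. Then $\boldsymbol\Lambda=\mathbf S+\mathbf S^\top-\mathbf Y-\mathbf Y^\top$ is a $G$-stress, and the optimal embedding is in equilibrium.*

The next lemma replaces Fourier analysis.

**Lemma 3.3 (Faces).** *Let points $\mathbf x_i$ be in equilibrium for a $G$-stress, and let $P$ be their convex hull.*

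1. *The nodes lying outside any nonempty proper face of $P$ form a connected dominating set.*
2. *Every cut node of $G$ lies in the relative interior of $P$.*
3. *We have $\dim P\le\mathrm{ml}(G)$. If equality holds, then every facet contains exactly $\mathrm{ml}(G)$ nodes, these nodes are the leaves of a spanning tree, and $G$ has no node of degree one.*

Part 3 follows by counting, since a facet of an $r$-dimensional polytope contains at least $r$ nodes. The three lemmas are proved in App. A.1–A.3.

## 4 Warm-up: Cycles without Symmetry

A connected dominating set of the cycle $C_n$ misses at most two nodes, and these must be consecutive. Lemma 3.3 turns this observation into a description of the embedding.

**Theorem 4.1.** *Consider a weighting of $C_n$.*

1. *The rank is at most two. If it equals two, the $\mathbf x_i$ are $n$ distinct corners of a convex polygon, in cyclic order.*
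2. *For every $\alpha>0$ there is $n_0(\alpha)$ such that the rank equals two whenever $n\ge n_0(\alpha)$ and $\mathbf Y_{ij}\ge\alpha$ for all adjacent $i,j$.*
3. *If one weight is made small enough while the others are held fixed, the rank is at most one.*

Part 2 covers, for example, all sufficiently long cycles with arbitrary weights in $[1,100]$. Part 3 shows that some condition on the weights is needed. The idea behind part 2 is that a cycle drawn on a line must overlap itself. Softmax would then connect distant nodes more strongly than $\boldsymbol\Lambda\succeq0$ allows. The proof is in App. A.4.

## 5 General Graphs

### 5.1 Weighted Targets

Lemma 3.3 uses only the signs of the stress. Our main result is that it nevertheless loses at most one dimension, on every graph.

**Theorem 5.1.** *For every connected graph $G$ with $n\ge3$ nodes,*

$$\mathrm{ml}(G)-1\ \le\ \rho(G)\ \le\ \mathrm{ml}(G).$$

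*More strongly, for every $M>0$ there is a nonempty open set of weightings on which $\lambda_{\mathrm{ml}(G)-1}(\mathbf K^\star)>M$. If $G$ has a node of degree one, then $\rho(G)=\mathrm{ml}(G)-1$.*

Both values occur: trees give $\mathrm{ml}(G)-1$, and long cycles give $\mathrm{ml}(G)$.

For the lower bound, we grow a spanning tree one node at a time, giving each new edge a very small weight. In the limit, the old embedding is undisturbed. The new node must still predict its parent, so it moves far away in a direction along which the parent is extreme. If the parent is a cut node, Lemma 3.3 places it in the relative interior of the old embedding. That direction must then be orthogonal to all previous ones, so every additional leaf creates a dimension. The proof is in App. A.5.

The theorem has several concrete forms. Let $n_1$ be the number of nodes of degree one, and $s$ the number of nodes of degree other than two. Let $\Delta$ be the maximum degree, and let $\beta=|E|-n+1$.

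**Corollary 5.2.**

1. *If $G$ is not a cycle, then $\rho(G)\le n_1+2\beta-1$. Equality holds if, in addition, $G$ arises from a connected graph by subdividing every edge at least twice.*
2. *We have $\rho(G)\ge\max\{\Delta-1,\ (s+2)/4\}$. Moreover, $\rho$ is bounded on a family of graphs if and only if $s$ and $\Delta$ are bounded on it.*
3. *Width $d=\mathrm{ml}(G)+1$ attains the full-width infimum of (1) for every weighting. On a nonempty open set of weightings, no width $d\le\mathrm{ml}(G)-2$ does.*

For example, a cycle with $j\ge1$ chords has rank at most $2j+1$, whatever the weights. In contrast, joining all second neighbors of a long cycle allows rank at least $(n+2)/4$. The proof is in App. A.6.

**Remark 5.3.** Computing $\rho$ is NP-hard under Turing reductions. Let $G_v$ be $G$ with a pendant node attached at $v$. Then $\max_v\mathrm{ml}(G_v)=\mathrm{ml}(G)+1$, so $\max_v\rho(G_v)=\mathrm{ml}(G)$ by Thm. 5.1. Computing $\mathrm{ml}(G)$ is NP-hard (Garey & Johnson, 1979).

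### 5.2 Unweighted Targets

The lower bound above uses weights on widely separated scales. We now show that high rank also occurs with unit weights.

A *$k$-fork* consists of $k\ge2$ pendant paths, called arms, attached to the same node. Each arm has the same number $q\ge2$ of nodes, not counting the attachment node. The *path-star graph* (Bachmann & Nagarajan, 2024) is a single fork together with its center. It is the main example of Noroozizadeh et al. (2025).

**Theorem 5.4.** *Let all weights equal one.*

1. *If $G$ contains forks with $k_1,\dots,k_m$ arms, and all these arms are disjoint, then $r(\mathbf Y)\ge\sum_i(k_i-1)$. In particular, there are arbitrarily large trees of maximum degree three with $r(\mathbf Y)>n/6$.*
2. *The path-star graph with $k$ arms has rank exactly $k-1$. Its center is embedded at the origin, and the node at depth $t$ on arm $\nu$ is embedded at $a_t\mathbf u_\nu$. Here $0<a_1<\dots<a_q$, and the $\mathbf u_\nu$ are the vertices of a centered regular simplex.*

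Thus the path-star attains the upper bound for trees, and its rank does not depend on the length of the arms. The proof is in App. A.7.

## 6 Discussion and Limitations

The rank-two theorem for cycles extends, as a bound uniform in the weights, exactly to families whose spanning trees have boundedly many leaves. Outside these families, any guarantee of bounded rank must use information about the weights.

We determine $\rho(G)$ exactly for graphs with a node of degree one, for long cycles, and for twice-subdivided graphs. In general a gap of one remains. We do not bound the weight ratios needed in Thm. 5.1. That lower bound also uses the normalization in (1), where every node is an input equally often. Our results describe any training run whose loss approaches the full-width infimum, but we do not prove that gradient descent does so. Label smoothing, weight decay and untied embeddings are outside our scope.

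## A Proofs

A *configuration* is a choice of points $\mathbf x_i$ and biases $b_i$, with logits $\mathbf L_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle+b_i$. Replacing $(\mathbf x_i,b_i)$ by $(\mathbf x_i-\mathbf u,\ b_i+\langle\mathbf x_i,\mathbf u\rangle+c)$ does not change the softmax. So every configuration has the same loss as an element of $\mathcal K$. We also use the following identity, valid for symmetric $\boldsymbol\Lambda$ with $\boldsymbol\Lambda\mathbf 1=0$:

$$\sum_{i,j}\boldsymbol\Lambda_{ij}\langle\mathbf y_i,\mathbf y_j\rangle=-\sum_{i<j}\boldsymbol\Lambda_{ij}\|\mathbf y_i-\mathbf y_j\|^2.\tag{4}$$

### A.1 Proof of Lem. 3.1

Let $(\mathbf K,\mathbf b)\in\mathcal K$, with points $\mathbf x_i$, and put $g_i=b_i+\mathbf K_{ii}/2$. Then

$$-\log\mathbb S(\mathbf L)_{ij}\ \ge\ \mathbf L_{jj}-\mathbf L_{ij}\ =\ \tfrac12\|\mathbf x_i-\mathbf x_j\|^2+g_j-g_i.$$

Every term of the loss is nonnegative. A bound on the loss therefore bounds the right side from above for all pairs with $\mathbf Y_{ij}>0$. In particular, it bounds $g_j-g_i$ from above for these pairs. By irreducibility, all differences $g_j-g_i$ are bounded. It follows that $\|\mathbf x_i-\mathbf x_j\|$ is bounded when $\mathbf Y_{ij}>0$, and hence for all pairs. Since the points and biases are centered, $(\mathbf K,\mathbf b)$ is bounded. The bound is uniform over targets in a neighborhood of $\mathbf Y$.

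Sublevel sets are thus compact, and a minimizer exists. The linear map $(\mathbf K,\mathbf b)\mapsto\mathbf K+\mathbf b\mathbf 1^\top$ is injective on $\mathcal K$, and its values have columns in $\mathbf 1^\perp$. Log-sum-exp is strictly convex on $\mathbf 1^\perp$, so the minimizer is unique.

In part 2, the sequence is bounded by the uniform estimate. Every limit point minimizes $\Phi_{\mathbf Y}$, so the sequence converges to the minimizer. This applies to the minimizers for $\mathbf Y_t$, because $\Phi^\star_{\mathbf Y_t}\le\Phi_{\mathbf Y_t}(\mathbf K^\star,\mathbf b^\star)\to\Phi^\star_{\mathbf Y}$.

For part 3, every $\mathbf W$ has the same loss as an element of $\mathcal K$ whose first component is the centered Gram matrix of $\mathbf W$. So (1) is at least $\Phi^\star_{\mathbf Y}$. If $d\ge r(\mathbf Y)+1$, take the optimal points $\mathbf x_i\in\mathbb R^{d-1}$ and set $\mathbf w_i=(\mathbf x_i,\ t+b_i^\star/t)$. Then

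$$\langle\mathbf w_i,\mathbf w_j\rangle=\mathbf K^\star_{ij}+b^\star_i+(b^\star_j+t^2)+b^\star_ib^\star_j/t^2,$$

so the loss tends to $\Phi^\star_{\mathbf Y}$ as $t\to\infty$. Convergence of minimizing sequences follows from part 2. If $d<r(\mathbf Y)$, matrices of rank at most $d$ cannot converge to $\mathbf K^\star$, so part 2 forces a strictly larger infimum. □

### A.2 Proof of Lem. 3.2

The gradient of $\mathcal L_{\mathbf Y}$ at the optimum is $\mathbf S-\mathbf Y$, and its columns sum to zero. Stationarity in $\mathbf b$ makes $(\mathbf S-\mathbf Y)\mathbf 1$ a constant vector. Its entries sum to zero, so it vanishes. Hence $\boldsymbol\Lambda\mathbf 1=0$.

For $\mathbf v\perp\mathbf 1$, the direction $\mathbf v\mathbf v^\top$ is feasible, which gives $\mathbf v^\top\boldsymbol\Lambda\mathbf v\ge0$. Thus $\boldsymbol\Lambda\succeq0$. Rescaling $\mathbf K^\star$ gives $\operatorname{tr}(\boldsymbol\Lambda\mathbf K^\star)=0$. Both matrices are PSD, so $\boldsymbol\Lambda\mathbf K^\star=0$, which is the equilibrium condition. Finally, $\boldsymbol\Lambda_{ij}=\mathbf S_{ij}+\mathbf S_{ji}>0$ for distinct non-adjacent $i,j$. □

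### A.3 Proof of Lem. 3.3

*Part 1.* Choose an affine function that is nonnegative on $P$ and vanishes there exactly on the given face. Let $f_i$ be its value at $\mathbf x_i$. Equilibrium and $\boldsymbol\Lambda\mathbf 1=0$ give $\boldsymbol\Lambda\mathbf f=0$. The nodes outside the face form the nonempty set $U=\{i:f_i>0\}$.

If some $j\notin U$ had no neighbor in $U$, then $(\boldsymbol\Lambda\mathbf f)_j=\sum_{i\in U}\boldsymbol\Lambda_{ji}f_i>0$. So $U$ is dominating.

Suppose that $U$ splits into two nonempty parts with no edge between them. Write $\mathbf f=\mathbf f'+\mathbf f''$ accordingly. Then

$$0=\mathbf f'^\top\boldsymbol\Lambda\mathbf f=\mathbf f'^\top\boldsymbol\Lambda\mathbf f'+\mathbf f'^\top\boldsymbol\Lambda\mathbf f''>0,$$

because the first term is nonnegative and the second is a nonempty sum of positive terms. So $U$ is connected.

*Part 2.* A connected set that avoids a cut node $v$ lies in one component of $G-v$, and cannot dominate the other components. By part 1, $v$ lies on no proper face.

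*Part 3.* Let $r=\dim P$. We may assume $r\ge1$. Each facet contains at least $r$ nodes. By part 1 and (2), it contains at most $\mathrm{ml}(G)$ nodes. Hence $r\le\mathrm{ml}(G)$.

If equality holds, each facet contains exactly $\mathrm{ml}(G)$ nodes. These are all the leaves of the tree constructed for (2). A node of degree one is a leaf of every spanning tree, so it would lie on every facet. This is impossible, since the facets of a polytope have empty intersection. □

### A.4 Proof of Thm. 4.1

*Part 1.* We have $\mathrm{ml}(C_n)=2$, so the rank is at most two. If it equals two, Lem. 3.3 shows that each side of the polygon $P$ contains exactly two nodes. They sit at its ends, and they are adjacent in $C_n$. Walking around $P$ therefore traces a cycle in $C_n$, which must be all of $C_n$.

*Part 2.* Let $\delta(i,j)$ be the distance in $C_n$. Let $\mathbf y_i$ be the vertices of a centered regular $n$-gon with unit sides, so that $\|\mathbf y_i-\mathbf y_j\|\ge2\delta(i,j)/\pi$. With these points and zero biases, each column has loss at most

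$$\tfrac12+\log\sum_{k\in\mathbb Z}e^{-2k^2/\pi^2}<3.$$

Thus $\Phi^\star_{\mathbf Y}\le3n$. At the optimum, define $h_i=-\log\mathbf S_{ii}\ge0$ and

$$c_{ij}:=-\log(\mathbf S_{ij}\mathbf S_{ji})=\|\mathbf x_i-\mathbf x_j\|^2+h_i+h_j.$$

With $\kappa=3/\alpha$, the bound on the loss gives

$$\sum_{ij\in E}c_{ij}\le\kappa n.\tag{5}$$

Next apply (4) to the points $\mathbf y_i$. Since $\boldsymbol\Lambda\succeq0$, we get $\sum_{i<j}(\mathbf S_{ij}+\mathbf S_{ji})\|\mathbf y_i-\mathbf y_j\|^2\le n$. As $\mathbf S_{ij}+\mathbf S_{ji}\ge2e^{-c_{ij}/2}$, this yields

$$\sum_{i<j}e^{-c_{ij}/2}\,\delta(i,j)^2\le2n.\tag{6}$$

Suppose the rank is at most one. Regard the embeddings as real numbers $x_i$, spanning an interval $I$. Throughout, $n$ is large in terms of $\alpha$.

First we show that $I$ is long. By (5), at least $n/2$ nodes have $h_i\le\kappa$. Cover $I$ by $N\le|I|+1$ disjoint half-open unit intervals, and let $k_l$ count these nodes in the $l$-th interval. Two such nodes in the same interval have $c_{ij}\le1+2\kappa$. So (6) gives $\sum_lk_l^2\le(4e^{\kappa+1/2}+1)n$. Cauchy–Schwarz gives $n^2/4\le N\sum_lk_l^2$. Hence $|I|\ge\gamma n$ for some $\gamma=\gamma(\alpha)>0$.

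Next we find two distant nodes with nearby embeddings. Put $B=(4\kappa/\gamma)^2$, and call an edge *heavy* if $c_{ij}>B$. By (5) there are at most $\kappa n/B$ heavy edges. By Cauchy–Schwarz and (5), their segments have total length at most $\kappa n/\sqrt B=\gamma n/4<|I|/3$. So some point $\tau$ in the middle third of $I$ lies on no heavy edge.

Choose one node at each end of $I$. These two extreme nodes split the cycle into two arcs, and each arc has an edge whose segment contains $\tau$. Let $i$ be an endpoint of the first such edge and $j$ an endpoint of the second. Neither edge is heavy, so

$$|x_i-\tau|,\ |x_j-\tau|\le\sqrt B,\qquad h_i,\ h_j\le B,\qquad c_{ij}\le6B.$$

For large $n$, the nodes $i$ and $j$ lie in the interiors of different arcs. Each of the two paths from $i$ to $j$ therefore passes through an extreme node, and has embedded length at least $\gamma n/3-\sqrt B\ge\gamma n/4$. Cauchy–Schwarz and (5) give $\delta(i,j)\,\kappa n\ge(\gamma n/4)^2$. The single pair $(i,j)$ now contributes at least

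$$e^{-3B}\Big(\frac{\gamma^2n}{16\kappa}\Big)^2$$

to (6). This is a contradiction for large $n$.

*Part 3.* As the chosen weight tends to zero, $\mathbf Y$ tends to the target of a weighted path. By Lem. 3.1, $\boldsymbol\Lambda$ tends to the stress $\boldsymbol\Lambda_0$ of that path. Apply Lem. 3.3 to points whose coordinate vectors form a basis of $\ker\boldsymbol\Lambda_0\cap\mathbf 1^\perp$. A path has max-leaf number two and a node of degree one, so this space has dimension at most one. Nullity cannot increase under a small perturbation. Since the range of $\mathbf K^\star$ lies in $\ker\boldsymbol\Lambda\cap\mathbf 1^\perp$, the rank is at most one. □

### A.5 Proof of Thm. 5.1

The upper bound, and its strict form when there is a node of degree one, follow from Lems. 3.2 and 3.3. For the lower bound we analyze the addition of one node.

Let $\mathbf Y$ come from a connected weighted graph on $m\ge2$ *old* nodes, with optimal points $\mathbf x_k^\star$ and rank $r$. Attach a new node $z$ to an old node $p$, choosing the weight so that $p$ moves to $z$ with probability $\eta\in(0,1)$. The new target $\mathbf Y^\eta$ has $\mathbf Y^\eta_{zp}=\eta$ and $\mathbf Y^\eta_{pz}=1$. The old entries of column $p$ are multiplied by $1-\eta$, and the other old columns are unchanged.

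**Lemma A.1 (Adding a leaf).** *Suppose that all $r$ nonzero eigenvalues of $\mathbf K^\star(\mathbf Y)$ exceed $M>0$. For all small $\eta$, the matrix $\mathbf K^\star(\mathbf Y^\eta)$ has at least $r$ eigenvalues exceeding $M$. If $\mathbf x_p^\star$ lies in the relative interior of the convex hull of the old points, it has at least $r+1$.*

*Proof.* **Step 1: the new node is asymptotically free.** For $t>0$, consider the following configuration with one extra coordinate:

$$\mathbf x_p=(\mathbf x_p^\star,\,1/t),\qquad \mathbf x_k=(\mathbf x_k^\star,\,0)\ \text{ for old }k\ne p,\qquad \mathbf x_z=(0,\,t^2).$$

Keep the old biases and set $b_z=-t^5$. As $t\to\infty$, the logits between old nodes converge to their optimal values, and all logits in row $z$ tend to $-\infty$. In column $z$, row $p$ has logit $t+b_p^\star$, while the other old rows stay bounded. So the loss of this configuration at $\eta=0$ tends to $\Phi^\star_{\mathbf Y}$. For fixed $t$, the loss is continuous in $\eta$. Therefore

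$$\limsup_{\eta\to0}\Phi^\star_{\mathbf Y^\eta}\le\Phi^\star_{\mathbf Y}.\tag{7}$$

**Step 2: the old embedding converges.** Take the optimal configuration $(\mathbf x_i^\eta,b_i^\eta)$ for $\mathbf Y^\eta$, with softmax matrix $\mathbf S^\eta$. Normalize it so that the *old* points and the *old* biases have mean zero. Let $(\mathbf K^\eta,\mathbf b^\eta)$ be its restriction to the old nodes. Dropping nonnegative terms, and removing $z$ from the softmax denominators of the old columns, can only decrease the loss. Hence

$$\Phi^\star_{\mathbf Y^\eta}\ \ge\ (1-\eta)\,\Phi_{\mathbf Y}(\mathbf K^\eta,\mathbf b^\eta)-\log\mathbf S^\eta_{pz}.$$

We also have $\Phi_{\mathbf Y}(\mathbf K^\eta,\mathbf b^\eta)\ge\Phi^\star_{\mathbf Y}$. Together with (7), this forces $\Phi_{\mathbf Y}(\mathbf K^\eta,\mathbf b^\eta)\to\Phi^\star_{\mathbf Y}$ and $\mathbf S^\eta_{pz}\to1$. By Lem. 3.1, $(\mathbf K^\eta,\mathbf b^\eta)\to(\mathbf K^\star,\mathbf b^\star)$.

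Choose coordinates in $\mathbb R^{m+1}$ in which the old points are the columns of $(\mathbf K^\eta)^{1/2}$, padded with a zero. Use the same convention for the $\mathbf x_k^\star$. Then $\mathbf x_k^\eta\to\mathbf x_k^\star$. Since $\mathbf S^\eta_{pz}/\mathbf S^\eta_{kz}\to\infty$ and the old biases are bounded,

$$\langle\mathbf x_z^\eta,\ \mathbf x_p^\eta-\mathbf x_k^\eta\rangle\to+\infty\qquad\text{for every old }k\ne p.\tag{8}$$

In particular, $\|\mathbf x_z^\eta\|\to\infty$.

**Step 3: the eigenvalues.** The nonzero eigenvalues of $\mathbf K^\star(\mathbf Y^\eta)$ are those of the scatter matrix of all $m+1$ points about their mean:

$$\boldsymbol\Sigma^\eta=\sum_{k\text{ old}}\mathbf x_k^\eta\mathbf x_k^{\eta\top}+\frac m{m+1}\,\mathbf x_z^\eta\mathbf x_z^{\eta\top}.$$

The sum over old nodes converges to $\boldsymbol\Sigma^\star=\sum_k\mathbf x_k^\star\mathbf x_k^{\star\top}$, which has $r$ eigenvalues exceeding $M$. This proves the first claim.

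Suppose that the second claim fails along a sequence $\eta\to0$. Pass to a subsequence on which $\mathbf e^\eta:=\mathbf x_z^\eta/\|\mathbf x_z^\eta\|$ converges to a unit vector $\mathbf e$. By (8), $\langle\mathbf e,\mathbf x_p^\star\rangle\ge\langle\mathbf e,\mathbf x_k^\star\rangle$ for all old $k$. A linear function that is maximized at a relative interior point of a convex set is constant on that set. The old points have mean zero, so $\mathbf e$ is orthogonal to all of them. For small $\eta$,

$$\boldsymbol\Sigma^\eta\ \succeq\ \sum_{k\text{ old}}\mathbf x_k^\eta\mathbf x_k^{\eta\top}+2M\,\mathbf e^\eta\mathbf e^{\eta\top}\ \longrightarrow\ \boldsymbol\Sigma^\star+2M\,\mathbf e\mathbf e^\top.$$

The limit has $r+1$ eigenvalues exceeding $M$, a contradiction. □

**Trees.** We claim that every tree with at least three nodes and $\ell$ leaves has a weighting of rank $\ell-1$ whose nonzero eigenvalues all exceed $M$. Build the tree from one edge by attaching one node at a time.

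For a single edge, the argument of A.2 gives a $2\times2$ matrix $\boldsymbol\Lambda$ with $\boldsymbol\Lambda\mathbf 1=0$ and $\boldsymbol\Lambda_{11}=2\mathbf S_{11}>0$. Its kernel is spanned by $\mathbf 1$, so $\mathbf K^\star=0$. The convex hull is then a point, which is its own relative interior. Lemma A.1 gives a three-node path with one eigenvalue exceeding $M$.

At each later step, one of two cases occurs.

- The new node is attached to a leaf. The number of leaves is unchanged, and the first claim of Lem. A.1 applies.
- The new node is attached to an internal node. The number of leaves grows by one. An internal node is a cut node, so it lies in the relative interior by Lem. 3.3. The second claim of Lem. A.1 applies.

After every step, a tree with $\ell'$ leaves thus has at least $\ell'-1$ eigenvalues exceeding $M$. The upper bound shows that it has no other nonzero eigenvalue, so the induction continues.

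**General graphs.** Weight a spanning tree of $G$ with $\mathrm{ml}(G)$ leaves as above, and give all remaining edges weight $\varepsilon$. As $\varepsilon\to0$, the target converges to that of the tree, which is irreducible. By Lem. 3.1, $\lambda_{\mathrm{ml}(G)-1}(\mathbf K^\star)>M$ for small $\varepsilon>0$. By the same continuity, this inequality defines an open set of weightings. □

### A.6 Proof of Cor. 5.2

*Part 1.* A spanning tree is obtained by deleting $\beta$ edges. Each of its leaves has degree one in $G$ or is an endpoint of a deleted edge. Hence $\mathrm{ml}(G)\le n_1+2\beta$.

Suppose that some weighting has rank $n_1+2\beta$. We show that $G$ is a cycle. The equality case of Lem. 3.3 applies, so $n_1=0$. Every facet is a simplex, and its node set $F$ consists of the $2\beta$ leaves of a spanning tree. Each leaf is incident to a deleted edge, and there are only $2\beta$ such incidences. So every node of $F$ has degree two in $G$, and is joined by its deleted edge to another node of $F$.

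Let $u\in F$ have neighbors $v\in F$ and $v'$. The ridge with node set $F\setminus\{v\}$ lies in a second facet, whose node set $F'$ contains $u$ but not $v$. Since $u$ has a neighbor in $F'$, we get $v'\in F'$. Thus every node on the boundary of $P$ has degree two, and both of its neighbors are on the boundary. As $G$ is connected, it is a cycle. This proves the inequality.

For a twice-subdivided graph, choose a spanning tree of the original graph. On each of the other $\beta$ subdivided edges, delete an edge between two subdivision nodes. The resulting spanning tree has $n_1+2\beta$ leaves, so Thm. 5.1 gives equality.

*Part 2.* The edges at a node of degree $\Delta$ extend to a spanning tree, which has at least $\Delta$ leaves. Bankevich & Karpov (2011, Thm. 1) prove that a connected graph with at least two nodes, $s$ of which have degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves. Theorem 5.1 now gives the lower bound. Conversely,

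$$\rho(G)\le n_1+2\beta=n_1+2+\sum_v(\deg v-2)\le s+2+s\Delta.$$

*Part 3.* Combine Thm. 5.1 with part 3 of Lem. 3.1. □

### A.7 Proof of Thm. 5.4

*Part 1.* Fix a $k$-fork, and let $(\nu,t)$ denote the node at depth $t$ on arm $\nu$. Permuting the arms preserves $\mathbf Y$. By uniqueness, it also preserves $(\mathbf K^\star,\mathbf b^\star)$.

Let $Z$ be the span of the vectors $\mathbf e_{(1,t)}-\mathbf e_{(2,t)}$. This is the $(-1)$-eigenspace of the swap of arms 1 and 2, so $\mathbf K^\star Z\subseteq Z$.

Suppose that $\mathbf K^\star Z=0$. Then columns $(1,t)$ and $(2,t)$ of the logit matrix agree for every $t$, and so do those of $\mathbf S$. The vector $\mathbf v=\sum_t(\mathbf e_{(1,t)}-\mathbf e_{(2,t)})$ therefore satisfies $\mathbf S\mathbf v=0$. Each arm contains an edge, and no edge joins two arms, so $\mathbf v^\top\mathbf Y\mathbf v>0$. Hence $\mathbf v^\top\boldsymbol\Lambda\mathbf v<0$, contradicting Lem. 3.2.

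The range of $\mathbf K^\star$ thus contains $(\mathbf e_1-\mathbf e_2)\otimes\mathbf a$ for some nonzero $\mathbf a\in\mathbb R^q$. By symmetry, it contains the $(k-1)$-dimensional space

$$\{\mathbf c\otimes\mathbf a:\ \mathbf c\in\mathbb R^k,\ \mathbf c\perp\mathbf 1\}.\tag{9}$$

Forks with disjoint arms give spaces with disjoint supports, so their dimensions add.

For the example, take a tree with $m\ge2$ leaves whose other nodes all have degree three. Attach a fork with $k=q=2$ to each leaf. The result has maximum degree three, $n=6m-2$ nodes, and rank at least $m$.

*Part 2.* The path-star is a tree with $k$ leaves, so its rank is at most $k-1$. The range of $\mathbf K^\star$ is therefore exactly (9). Permutations of the arms act irreducibly on this space. The symmetric matrix $\mathbf K^\star$ commutes with them, so it acts on the space as a scalar. After rescaling $\mathbf a$, the center is at the origin and $\mathbf x_{(\nu,t)}=a_t\mathbf u_\nu$. Here the $\mathbf u_\nu$ are unit vectors with pairwise inner products $-1/(k-1)$.

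It remains to order the $a_t$. Put $a_0=0$ and $\tilde a_t=\sum_{l\le t}|a_l-a_{l-1}|$. Replacing $a_t$ by $\tilde a_t$ preserves all edge lengths and decreases no distance. Within an arm, this follows from the triangle inequality. Across arms, the squared distance is $a_t^2+a_l^2+2a_ta_l/(k-1)$, and $\tilde a_t\ge|a_t|$ for all $t$.

The expression (4) is zero for the optimal points and nonnegative for the new points. Since $\boldsymbol\Lambda$ is positive on non-edges, no non-edge distance can have increased. The center and the tip of an arm are non-adjacent, so $|a_q|=\tilde a_q$. After a global change of sign, $0\le a_1\le\dots\le a_q$ and $a_q>0$.

Finally, let $T$ be the set of nodes at depth at least $t\ge1$ on arm $\nu$. Summing the equilibrium equations over $T$ gives

$$\sum_{i\in T,\ j\notin T}\boldsymbol\Lambda_{ij}\,\langle\mathbf u_\nu,\ \mathbf x_i-\mathbf x_j\rangle=0.$$

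Every non-edge term is nonnegative, and the term for the tip and the center is positive. The only edge leaving $T$ must therefore contribute a nonzero term. That term is a multiple of $a_t-a_{t-1}$, so $a_t>a_{t-1}$. □
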